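# Input Convex Networks Only Learn the Affine Part of Smooth Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport (OT) maps for the squared Euclidean cost are gradients of convex functions, and are commonly modeled with input convex neural networks (ICNNs). Uscidda and Cuturi (2023) proposed to replace this constraint by a regularizer, the Monge gap, and supported that choice with experiments. We determine what the constraint costs for smooth maps from the Gaussian measure $\mathcal N(0,\mathrm I_d/d)$. Let $T$ be *any* map whose first two derivatives are bounded in operator norm, independently of $d$. We prove that the gradient of an ICNN with $e^{o(d)}$ neurons approximates $T$ in $L^2$ no better than an affine map does, up to $o(1)$. Depth, weights and activations are unrestricted. The threshold is optimal, since $e^{O(d)}$ neurons suffice for every Lipschitz OT map. By contrast, the Monge gap objective over unconstrained networks of polynomial size recovers every bi-Lipschitz OT map to any fixed accuracy. The proof builds a signed coupling from a fourth-order semigroup that preserves positivity up to an exponentially small error.

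## 1 Introduction

A neural OT solver must decide how much of the theory to build into its architecture. By Brenier's theorem (1991), the optimal map for the quadratic cost is the gradient of a convex potential. ICNNs (Amos et al., 2017) are convex by construction, so their gradients are natural candidates (Makkuva et al., 2020). They are also universal approximators of convex functions and of OT maps (Chen et al., 2019; Huang et al., 2021), which suggests that the constraint loses nothing.

**Constraints or regularizers.** Uscidda and Cuturi (2023) challenged this practice. They fit an unconstrained multilayer perceptron (MLP), penalize its lack of optimality, and report better results than with ICNNs. Experiments cannot tell whether ICNNs are merely hard to train, or whether good ICNNs of reasonable size can fail to exist. If they can, one would also like to know whether this concerns a few special maps or the maps one usually regards as easy.

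**On smoothness.** We show that it concerns every smooth map that is not already close to affine. Take a Gaussian source whose samples have norm about $1$. An ICNN of moderate size can capture nonlinearity only if the Jacobian of the target changes noticeably over distances of order $d^{-1/2}$, as it does for coordinatewise maps. The more slowly the Jacobian varies, the more neurons are needed.

**Contributions.**

- We prove that ICNN gradients are almost orthogonal to the nonlinear part of every smooth map (Theorem 4.1). If the Jacobian of a Lipschitz map varies by at most $\omega$ over distances $d^{-1/2}$, improving on its affine part by a fixed margin with $N$ neurons requires $\log(Nd)\gtrsim\omega^{-2}$.
- For Lipschitz Jacobians this gives $N\ge e^{\Omega(d)}$, which matches an elementary upper bound (§4.2). The dependence on $\omega$ is also optimal (§6).
- The lower bound applies as well to maxout networks and to potentials defined by conic programs over cones of small dimension (§3.1).
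- We show that the Monge gap objective has no such limitation (§4.3).
- The main tool is a dimension-free positivity estimate for a fourth-order perturbation of the Ornstein–Uhlenbeck semigroup (Proposition 3.5).

## 2 Background

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $a_\pm=\max(\pm a,0)$.

**Maps and the Monge gap.** We write $\mu=\mathcal N(0,\mathrm I_d/d)$, and $\langle\cdot,\cdot\rangle_\mu$, $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. The Monge gap of a map $T$ is
$$\mathcal M_\mu(T)=\int|x-T(x)|^2\,d\mu(x)-W_2^2(\mu,T\sharp\mu).$$
It is nonnegative, and vanishes on gradients of convex functions. Let $T_{\rm aff}$ be the orthogonal projection of $T$ onto affine maps in $L^2(\mu)$, and let $e(T)=\|T-T_{\rm aff}\|_\mu$. We call $T\in C^1(\mathbb R^d;\mathbb R^d)$ *$(\ell,\omega)$-smooth* if
$$\|\mathrm{Jac}_xT\|_{\rm op}\le\ell\quad\text{for all }x,\qquad\|\mathrm{Jac}_xT-\mathrm{Jac}_yT\|_{\rm op}\le\omega\quad\text{whenever }|x-y|\le d^{-1/2}.$$
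A $\beta$-Lipschitz Jacobian gives $\omega=\beta/\sqrt d$. By the Poincaré inequality, $\|T-\int T\,d\mu\|_\mu\le\ell$.

**Input convex networks.** An ICNN with $N$ neurons of arity $p$ computes $f=h_N$, where
$$h_r=\sigma_r\circ z_r,\qquad z_r(x)=W_rx+b_r+\sum_{s<r}a_{rs}h_s(x)\in\mathbb R^p,\qquad a_{rs}\in\mathbb R_+^p.$$
Each $\sigma_r:\mathbb R^p\to\mathbb R$ is convex. It is also nondecreasing in each argument, unless all the $a_{rs}$ vanish. Standard ICNNs have $p=1$, and we assume this when no arity is mentioned. A convex quadratic skip connection costs at most $d$ neurons.

**Gaussian analysis.** Let $\gamma=\mathcal N(0,\mathrm I_d)$ and $Z\sim\gamma$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_p$ and adjoints refer to $\gamma$, with the Euclidean or Frobenius norm on values. Let $\mathcal P_M$ be the polynomials of degree at most $M$, and $J_m$ the projection onto Hermite level $m$. The operator $\partial_i$ lowers the level by one, and $\partial_i^*=x_i-\partial_i$ raises it by one. The operator $H=\nabla^*\nabla$ equals $m$ on level $m$, and
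$$P_tg(x):=e^{-tH}g(x)=\mathbb E\,g\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big).$$
On polynomials, $P_t=e^{-tH}$ is defined for all real $t$. For $g\in\mathcal P_M$, both $\|Hg\|_2$ and $\|\nabla^2g\|_2$ are at most $M\|g\|_2$. For $g\in\mathcal P_2$, hypercontractivity gives $\|g\|_4\le3\|g\|_2$. We also use the case $p=q=4$ of Weissler's theorem (1979): for every polynomial $g$ and every complex $z$,
$$|1-z^2|\le2(1-|z|^2)\quad\Longrightarrow\quad\Big\|\sum_mz^mJ_mg\Big\|_4\le\|g\|_4.\tag{1}$$

## 3 Pseudo-Couplings

For a convex $f:\mathbb R^d\to\mathbb R$, let $D_f(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y)$. The vanishing of the Monge gap of $\nabla f$ amounts to the inequalities $\int D_f\,d\pi\ge0$, for all couplings $\pi$ of the source with itself. We show that ICNNs obey additional inequalities, in which $\pi$ is signed.

### 3.1 Certificates of Convexity.

**Definition 3.1.** A convex $f:\mathbb R^d\to\mathbb R$ has an *$(N,k)$-certificate* if there are measurable $u_r,v_r:\mathbb R^d\to\mathbb R^k$ such that, for almost every $y$ and all $x$,
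$$D_f(x,y)=\sum_{r=1}^Nu_r(x)\cdot v_r(y),\qquad u_r(x)\cdot v_r(y)\ge0\quad\text{for each }r.$$

This property is preserved by positive scaling, by adding an affine function, and by invertible affine changes of variable.

**Lemma 3.2.** *An ICNN with $N$ neurons of arity $p$ has an $(N,p+2)$-certificate.*

*Proof.* Let $\xi_r(y)$ be the subgradient of minimal norm of $\sigma_r$ at $z_r(y)$. The kernel
$$K_r(x,y)=h_r(x)-h_r(y)-\xi_r(y)\cdot(z_r(x)-z_r(y))$$
is nonnegative. As a function of $x$, it lies in the span of $1$, $h_r$ and the $p$ coordinates of $z_r$. Define recursively $g_r=W_r^\top\xi_r+\sum_{s<r}(\xi_r\cdot a_{rs})g_s$, and let $D_r(x,y)=h_r(x)-h_r(y)-g_r(y)\cdot(x-y)$. Then
$$D_r(x,y)=K_r(x,y)+\sum_{s<r}(\xi_r(y)\cdot a_{rs})\,D_s(x,y).$$
Monotonicity gives $\xi_r\cdot a_{rs}\ge0$. By induction, $D_N=\sum_rc_r(y)K_r$ with $c_r\ge0$. In particular $g_N(y)$ is a subgradient of $f$, so $D_N=D_f$ wherever $f$ is differentiable at $y$. ∎

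**Conic programs.** Suppose $f(x)=\min\{c\cdot u:\ Au=Bx+b,\ u\in\mathcal K_1\times\dots\times\mathcal K_N\}$, with convex cones $\mathcal K_r\subset\mathbb R^k$. Assume there is no duality gap, and that there are measurable optimal solutions $u(x)$ and optimal dual slacks $v(y)$. Then $D_f(x,y)=u(x)\cdot v(y)$ is an $(N,k)$-certificate. This is the factorization of Yannakakis (1991) and Gouveia et al. (2013).

### 3.2 An Almost Positive Semigroup.

Fix symmetric $d\times d$ matrices $B_1,\dots,B_d$ and write $B[v]=\sum_iv_iB_i$. Suppose that, for all unit vectors $v$,
$$\|B[v]\|_{\rm op}\le\theta,\qquad\|B[v]\|_{\rm F}\le F.\tag{2}$$
Define a quadratic vector field $q$ and a second-order operator $Q$ by
$$q_i(x)=x^\top B_ix-\operatorname{tr}B_i,\qquad(Qg)_i=\operatorname{tr}(B_i\nabla^2g).$$
Then $\|q_i\|_2\le\sqrt2F$ and $|Qg|\le F\|\nabla^2g\|_{\rm F}$. Our generator is
$$G=-\nabla^*\nabla+\nabla^*Q-Q^*Q,\qquad\langle Gg,h\rangle=-\int\big(\nabla g\cdot\nabla h-Qg\cdot\nabla h+Qg\cdot Qh\big)\,d\gamma.\tag{3}$$
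It preserves each $\mathcal P_M$ and satisfies $\langle Gg,g\rangle\le0$. Hence, for $s\ge0$, $e^{sG}$ is defined on polynomials and contracts the $L^2$ norm. Moreover,
$$G^*1=0,\qquad G^*x_i=-x_i+q_i.\tag{4}$$

Formally, $G^*$ generates a stationary process with drift $-x+q(x)$. It is not a Markov generator, since it has order four. However, $Q$ satisfies the first-order chain rule up to an error controlled by $\theta$ alone, and we will see that positivity almost survives when $\theta$ is small. We need two lemmas. The first is proved in Appendix A.

**Lemma 3.3.** *(a) If $g\in\mathcal P_M$, then $\|\nabla g\|_4^4\le\frac94M^2\|g\|_4^4$.*

*(b) Let $0<t\le1$ and $L\ge\max(1,\log\frac1t)$. There is a linear map $R:L^4(\gamma)\to\mathcal P_M$, with $M\le CLt^{-3/2}$, such that $\|Rg-P_tg\|_4\le e^{-2L}\|g\|_4$ for all $g$.*

The second lemma bounds the gradient of a heat flow on its negative set by the negative parts of the flow at earlier times. The exponential discount is what yields the optimal threshold.

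**Lemma 3.4 (Gradient on the negative set).** *Let $g$ be a polynomial, $0<h\le U$, and $g_u=P_{U-u}g$. Then*
$$\sqrt h\,\big\|\mathbf 1_{\{g_0<0\}}\nabla g_0\big\|_4\le C\Big(\sup_{0\le u\le U}e^{-u/h}\|(g_u)_-\|_4+e^{-U/h}\|g\|_4\Big).$$

*Proof.* Fix $x$ with $g_0(x)<0$ and a unit vector $v$. Put $s_0=h/(e^{2U}-1)<1$. For $s\in[s_0,1]$, define $\kappa$ and $u=u(s)\in(0,U]$ by $\kappa=h/s=e^{2u}-1$. For continuous $\psi:\mathbb R\to\mathbb R$ of polynomial growth, set
$$\Lambda_s\psi=\mathbb E\big[g_u\big(e^{-u}(x+\sqrt\kappa Z)\big)\,\psi(\sqrt s\,v\cdot Z)\big].$$

Let $\Pi(y)=g_0(x+y)$. Since $P_ug_u=g_0$, convolving the polynomial $y\mapsto g_u(e^{-u}(x+y))$ with $\mathcal N(0,\kappa\mathrm I_d)$ gives $\Pi$. The same holds for the polynomial $y\mapsto\Pi(\partial_\xi)e^{\xi\cdot y-\kappa|\xi|^2/2}|_{\xi=0}$. Gaussian convolution is injective on polynomials, so the two coincide. Shifting $Z$ by $\sqrt\kappa\,\xi$ therefore gives
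$$\Lambda_s\psi=\Pi(\partial_\xi)\,\mathbb E\,\psi\big(\sqrt s\,v\cdot Z+\sqrt h\,v\cdot\xi\big)\Big|_{\xi=0}.$$
Thus $\Lambda_s1=g_0(x)$ and $\Lambda_s\mathrm{id}=\sqrt h\,\partial_vg_0(x)$. By the heat equation, $\frac d{ds}\Lambda_s\psi=\frac12\Lambda_s\psi''$ when $\psi''$ is continuous and of polynomial growth.

Now take $z(a)=(a-\sqrt2)_+$ and
$$\psi_s(a)=a-z(a)^5+10s\,z(a)^3.$$
Then $\partial_s\psi_s+\frac12\psi_s''=30sz\ge0$, and $C_0:=\sup\psi_1$ is finite and positive. Integrating $\frac d{ds}\Lambda_s\psi_s$ over $[s_0,1]$ gives
$$\sqrt h\,\partial_vg_0(x)=C_0g_0(x)-\Lambda_1(C_0-\psi_1)-30\int_{s_0}^1s\,\Lambda_sz\,ds+\Lambda_{s_0}(z^5-10s_0z^3).\tag{5}$$

The first term is negative. For $\psi\ge0$, Cauchy–Schwarz gives
$$-\Lambda_s\psi\le n_u(x)\,\|\psi(\sqrt sZ_1)\|_2,\qquad n_u:=\big(P_u[(g_u)_-^2]\big)^{1/2}.$$
For $1\le m\le5$, we have $\|z(\sqrt sZ_1)^m\|_2\le Ce^{-1/(2s)}\le Ce^{-u/h}$, because $\kappa\ge2u$. Also $u(1)\le h/2$. Taking the supremum over $v$ in (5), we get
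$$\sqrt h\,|\nabla g_0(x)|\le C\Big(e^{-u(1)/h}n_{u(1)}(x)+\int_{s_0}^1e^{-u(s)/h}n_{u(s)}(x)\,ds+e^{-U/h}\big(P_U[g^2](x)\big)^{1/2}\Big).$$
Take $L^4$ norms and use $\|(P_u[w^2])^{1/2}\|_4\le\|w\|_4$. ∎

**Proposition 3.5 (Almost positivity).** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $t,L,R$ be as in Lemma 3.3(b), and assume $\theta^2L\le c_0t^2$. Then $S=e^{tG}P_tR$ satisfies $\|Sb\|_2\le2\|b\|_4$ for all $b\in L^4(\gamma)$, and*
$$\|(Sb)_-\|_4\le e^{-L}\|b\|_4\qquad\text{whenever }b\ge0.$$

*Proof.* The first claim holds because $e^{tG}P_t$ contracts $L^2$. Let $b\ge0$ with $\|b\|_4=1$. For $s,\tau\in[0,t]$, define
$$w_\tau(s)=P_{-\tau}\,e^{sG}P_tRb\in\mathcal P_M.$$
The operator $\nabla^*Q$ lowers the Hermite level by one, and the other two terms of $G$ preserve it. Hence $\partial_sw_\tau=(-\nabla^*\nabla+e^{-\tau}\nabla^*Q-Q^*Q)w_\tau$.

*Step 1: energy estimate.* Write $w=w_\tau(s)$ and test this equation against the $C^2$ function $-w_-^3$. As in (3),
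$$\frac14\frac d{ds}\|w_-\|_4^4=\int\Big[-3w_-^2\big(|\nabla w|^2-e^{-\tau}Qw\cdot\nabla w+|Qw|^2\big)+6w_-\,\nabla w^\top B[Qw]\,\nabla w\Big]d\gamma.$$
The integrand is at most $-\frac94w_-^2|Qw|^2+6\theta w_-|Qw||\nabla w|^2$, which is at most $4\theta^2\mathbf 1_{\{w<0\}}|\nabla w|^4$. Thus
$$\frac d{ds}\|w_-\|_4^4\le16\theta^2\big\|\mathbf 1_{\{w<0\}}\nabla w\big\|_4^4.\tag{6}$$

*Step 2: a crude bound.* Inequality (6) also holds for $-w$. Adding the two and applying Lemma 3.3(a) gives $\frac d{ds}\|w\|_4^4\le36\theta^2M^2\|w\|_4^4$. Since $\theta^2M^2t\le Cc_0L$ and $\|w_\tau(0)\|_4\le2$, a small enough $c_0$ ensures
$$\|w_\tau(s)\|_4\le2e^L\qquad\text{for all }s,\tau\in[0,t].\tag{7}$$

*Step 3: closing the estimate.* Let $h=t/(6L)$ and
$$Y(s)=\sup_{0\le\tau\le t/2}e^{-4\tau/h}\|w_\tau(s)_-\|_4^4.$$
The function $w_\tau(0)$ is within $e^{-2L}$ of $P_{2t-\tau}b\ge0$ in $L^4$, so $Y(0)\le e^{-8L}$.

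For $\tau\le t/2$, apply Lemma 3.4 with $g=w_t(s)$ and $U=t-\tau$, so that $g_u=w_{\tau+u}(s)$. Terms with $\tau+u\le t/2$ are controlled by $Y$. For the others, use (7) and $e^{-t/(2h)}=e^{-3L}$. This gives
$$e^{-4\tau/h}\big\|\mathbf 1_{\{w_\tau<0\}}\nabla w_\tau\big\|_4^4\le Ch^{-2}\big(Y(s)+e^{-8L}\big).$$
Integrate (6) and take the supremum over $\tau$:
$$Y(s)\le e^{-8L}+C\theta^2h^{-2}\int_0^s\big(Y(s')+e^{-8L}\big)\,ds'.$$
Since $\theta^2h^{-2}t\le36c_0L$, Grönwall's lemma gives $Y(t)\le2e^{-7L}\le e^{-4L}$ for small enough $c_0$. Finally, $Sb=w_0(t)$. ∎

### 3.3 Testing Against Quadratic Fields.

**Proposition 3.6.** *Let $f$ have an $(N,k)$-certificate, with $\nabla f\in L^2(\gamma)$. Under (2),*
$$|\langle\nabla f,q\rangle|\le C\,F^{3/4}\big(\theta^2k\log(2kNd)\big)^{1/8}\sqrt d\;\|\nabla f\|_2.$$

*Proof.* **Normalization.** We may assume $q\ne0$, $\|\nabla f\|_2=1$ and $\int f\,d\gamma=0$. Then $\|f\|_2\le1$ by the Poincaré inequality. We may also assume $F\le\theta\sqrt d$, since (2) remains true with $\min(F,\theta\sqrt d)$ in place of $F$. Let
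$$L=C_1k\log(2kNd),\qquad\varepsilon^8=\frac{\theta^2L}{c_0F^2}\ge\frac1d,$$
where $C_1\ge3$ is a large absolute constant. We must show $|\langle\nabla f,q\rangle|\le C\varepsilon F\sqrt d$. If $\varepsilon\ge1$, this is Cauchy–Schwarz.

Otherwise, rescale the $B_i$, together with $F$ and $\theta$, so that $F=1/\varepsilon$. This leaves $\varepsilon$ unchanged. Put $t=\varepsilon^3$. Then
$$\theta^2L=c_0t^2,\qquad tF^3=1,\qquad t\sqrt d\ge1,\qquad1\le F\le d^{1/8},$$
so Proposition 3.5 applies. Since $q$ can be replaced by $-q$, it suffices to prove $\langle\nabla f,q\rangle\le C\sqrt d$.

Define a linear functional, the *pseudo-coupling*, on finite sums of products $a(x)b(y)$ with $a\in L^2(\gamma)$ and $b\in L^\infty(\gamma)$:
$$\tilde\pi[a(x)b(y)]=\langle a,Sb\rangle.$$
Let $\chi$ be the indicator of the set of $y$ at which the certificate holds, $|y|\le d$, $|f(y)|\le\sqrt d$ and $|\nabla f(y)|\le\sqrt d$. By Markov's inequality, $\gamma(\chi=0)\le3/d$. We estimate $\tilde\pi[\chi(y)D_f(x,y)]$ in two ways.

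**Using the certificate.** Let $K$ be one of its $N$ terms. When $\chi(y)=1$, we have $0\le K(\cdot,y)\le D_f(\cdot,y)$, so $\|K(\cdot,y)\|_2\le4d^2$. These functions span a subspace of $L^2(\gamma)$ of dimension at most $k$. In an orthonormal basis $u$ of it,
$$\chi(y)K(\cdot,y)=u\cdot v(y),\qquad|v(y)|\le4d^2.$$
Let $\eta=1/(kN)$. Choose an $\eta$-net $v(y_1),\dots,v(y_m)$ of the range of $v$, with $m\le(9d^2/\eta)^k$. Partition $\mathbb R^d$ into measurable sets $E_j$ on which $|v-v(y_j)|\le\eta$. Then
$$\chi(y)K(x,y)=\sum_{j\le m}\big(u(x)\cdot v(y_j)\big)\mathbf 1_{E_j}(y)+\sum_iu_i(x)\rho_i(y),\qquad\|\rho_i\|_\infty\le\eta.$$
Each function $u\cdot v(y_j)$ is nonnegative. By Proposition 3.5,
$$\tilde\pi[\chi K]\ge-4d^2me^{-L}-2k\eta\ge-3/N$$
once $C_1$ is large enough. Summing over the $N$ terms,
$$\tilde\pi[\chi D_f]\ge-3.\tag{8}$$

**Using the drift.** Let $V=\chi\nabla f$ and $b(y)=y\cdot V(y)-\chi(y)f(y)$. Then
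$$\tilde\pi[\chi D_f]=\langle f,S\chi\rangle+\langle1,Sb\rangle-\sum_i\langle x_i,SV_i\rangle.$$
The first term is $O(1)$. Since $G^*1=0$ and $\|b\|_\infty\le2d^2$, the second term is $\int b\,d\gamma+O(1)=\langle x,V\rangle+O(1)$.

For the third term, put $g_i=P_tRV_i$. Then $\|g-P_{2t}V\|_2\le de^{-2L}$, so $\|g\|_2\le2$. Taylor's formula and (4) give
$$\langle x_i,e^{tG}g_i\rangle=\langle(1-t)x_i+tq_i,\,g_i\rangle+\int_0^t(t-s)\,\langle(G^*)^2x_i,\,e^{sG}g_i\rangle\,ds.$$
Here $(G^*)^2x_i=x_i-3q_i+Q^*\nabla q_i-Q^*Qq_i$. Its norm is at most $CF^3$, because $Q$ has norm at most $3F$ on $\mathcal P_3$. The integrals thus sum to $O(t^2F^3\sqrt d)=O(t\sqrt d)$. Replacing $g$ by $P_{2t}V$ costs $O(1)$, and we obtain
$$\sum_i\langle x_i,SV_i\rangle=(1-t)e^{-2t}\langle x,V\rangle+te^{-4t}\langle q,V\rangle+O(t\sqrt d).$$
Since $|\langle x,V\rangle|\le\sqrt d$ and $t\sqrt d\ge1$, the three terms combine to
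$$\tilde\pi[\chi D_f]=-te^{-4t}\langle q,V\rangle+O(t\sqrt d).$$
Comparing with (8) gives $\langle q,V\rangle\le C\sqrt d$. It remains to remove the cutoff:
$$|\langle q,\nabla f-V\rangle|\le\|q\|_4\,(3/d)^{1/4}\le CF\sqrt d\;d^{-1/4}\le C\sqrt d.\qquad∎$$

## 4 Learning with and without Convexity Constraints

### 4.1 Constrained Networks Only Learn the Affine Part.

Certificates survive changes of location and scale, so Proposition 3.6 can be applied around every point. Averaging these inequalities extends it from quadratic fields to all smooth maps.

**Theorem 4.1.** *Let $T$ be $(\ell,\omega)$-smooth. Let $f$ have an $(N,k)$-certificate, with $\nabla f\in L^2(\mu)$. For an absolute constant $C$, set*
$$\delta=C\,\ell^{3/4}\big(\omega^2k\log(2kNd)\big)^{1/8}.$$
*Then*
$$|\langle\nabla f,\,T-T_{\rm aff}\rangle_\mu|\le\delta\,\|\nabla f\|_\mu,\tag{9}$$
*and consequently*
$$\|\nabla f-T\|_\mu^2\ \ge\ e(T)^2+\tfrac12\|\nabla f-T_{\rm aff}\|_\mu^2-2\delta(\ell+\delta).\tag{10}$$

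*Proof.* Replace $T$ by $\sqrt d\,T(\cdot/\sqrt d)$ and $f$ by $d\,f(\cdot/\sqrt d)$. The Jacobian of $T$ now varies by at most $\omega$ over distances $1$, and (9) becomes
$$|\langle\nabla f,\,T-J_0T-J_1T\rangle|\le\delta\sqrt d\,\|\nabla f\|_2.$$

For $0<r<1$, write $g_{y,r}(z)=g(\sqrt{1-r^2}\,y+rz)$. Let $Y\sim\gamma$. For vector fields $g,h\in L^2(\gamma)$,
$$\mathbb E_Y\langle g_{Y,r},P_uh_{Y,r}\rangle=\sum_m(1-r^2+r^2e^{-u})^m\langle J_mg,J_mh\rangle,$$
because $g$ and $h$ are evaluated at standard Gaussian vectors with correlation $1-r^2+r^2e^{-u}$. Both sides are absolutely convergent power series in $e^{-u}$. Their coefficients of $e^{-2u}$ give
$$\mathbb E_Y\langle g_{Y,r},J_2h_{Y,r}\rangle=\sum_{m\ge2}\binom m2r^4(1-r^2)^{m-2}\langle J_mg,J_mh\rangle.$$
For each $m\ge2$, we have $4\int_0^1\binom m2r^3(1-r^2)^{m-2}dr=1$. Therefore
$$\langle\nabla f,\,T-J_0T-J_1T\rangle=4\int_0^1\mathbb E_Y\big\langle(\nabla f)_{Y,r},\,J_2T_{Y,r}\big\rangle\,\frac{dr}r.\tag{11}$$

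The field $J_2T_{y,r}$ is a quadratic field as in §3.2, with
$$B[v]=\tfrac12\mathbb E[\psi(Z)(ZZ^\top-\mathrm I_d)]=\tfrac12\mathbb E[\nabla\psi(Z)Z^\top],\qquad\psi=v\cdot T_{y,r}.$$
For a unit vector $v$, Bessel's inequality gives $\|B[v]\|_{\rm F}\le r\ell$. For a unit vector $a$, write $Z=\zeta a+Z'$ with $\zeta=a\cdot Z$, which is independent of $Z'$. Then
$$|a^\top B[v]a|=\tfrac12\big|\mathbb E\big[\zeta\,(\partial_a\psi(Z)-\partial_a\psi(Z'))\big]\big|\le\tfrac12r\omega\,\mathbb E\big[|\zeta|(1+|\zeta|)\big]\le r\omega.$$
So (2) holds with $F=r\ell$ and $\theta=r\omega$.

The field $(\nabla f)_{y,r}$ is the gradient of $f_{y,r}/r$, which has an $(N,k)$-certificate. By Proposition 3.6, for a suitable $C$ in the definition of $\delta$,
$$\big|\big\langle(\nabla f)_{y,r},J_2T_{y,r}\big\rangle\big|\le\tfrac14r\delta\sqrt d\,\|(\nabla f)_{y,r}\|_2.$$
Since $\mathbb E_Y\|(\nabla f)_{Y,r}\|_2^2=\|\nabla f\|_2^2$, inserting this in (11) proves (9).

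Return to the original scale. Let $\bar T=\int T\,d\mu$ and $A=\|\nabla f-T_{\rm aff}\|_\mu$, so that $\|\nabla f-\bar T\|_\mu\le A+\ell$. Applying (9) to $f(x)-\bar T\cdot x$ gives
$$\|\nabla f-T\|_\mu^2=A^2+e(T)^2-2\langle\nabla f-\bar T,\,T-T_{\rm aff}\rangle_\mu\ge A^2+e(T)^2-2\delta(A+\ell).$$
Now use $2\delta A\le\frac12A^2+2\delta^2$. ∎

**Corollary 4.2.** *Let $T$ be $\ell$-Lipschitz with $\beta$-Lipschitz Jacobian, and let $0<\eta\le1$. If an ICNN $f$ with $N$ neurons satisfies $\|\nabla f-T\|_\mu^2\le e(T)^2-\eta\ell^2$, then*
$$N\ge\frac1{6d}\exp\Big(c\,\eta^8\,\frac{\ell^2}{\beta^2}\,d\Big).$$

*Proof.* Inequality (10) forces $\delta\ge\eta\ell/4$. Take $k=3$ by Lemma 3.2, and $\omega=\beta/\sqrt d$. ∎

Inequality (10) also identifies what is learned. If $\ell$ and $\beta$ are fixed and $\log N=o(d)$, any ICNN gradient that performs as well as $T_{\rm aff}$ is within $o(1)$ of $T_{\rm aff}$.

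**Other sources.** The theorem is invariant under translations. For a source $\mu_0*\mathcal N(0,\mathrm I_d/d)$ with arbitrary $\mu_0$, one can thus average (10) over the Gaussian components. Up to $2\delta(\ell+\delta)$, the squared error of $\nabla f$ is at least the average squared error of the best affine map on each component.

### 4.2 A Matching Upper Bound.

The classical approximation by tangent planes shows that the order $d$ in the exponent cannot be improved.

**Proposition 4.3.** *Let $T=\nabla\phi$ be $\ell$-Lipschitz, with $\phi$ convex, and let $0<\varepsilon\le1$. Some ReLU ICNN $f$ with at most $(3/\varepsilon^2)^d$ neurons satisfies $\|\nabla f-T\|_\mu\le2\ell\varepsilon$.*

*Proof.* Take an $\varepsilon$-net $(x_j)$ of the centered ball of radius $1/\varepsilon$, with at most $(3/\varepsilon^2)^d$ points. Let $f$ be the maximum of the tangent planes of $\phi$ at the $x_j$. The identity $\max(m,a)=a+(m-a)_+$, with $a$ affine, makes $f$ an ICNN of the stated size (Chen et al., 2019).

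The plane that is active at $x$ minimizes $D_\phi(x,x_j)$, and
$$\frac1{2\ell}|T(x)-T(x_j)|^2\le D_\phi(x,x_j)\le\frac\ell2|x-x_j|^2.$$
Hence $|\nabla f(x)-T(x)|\le\ell\min_j|x-x_j|\le\ell\varepsilon(1+|x|^2/4)$ almost everywhere. Conclude with $\int|x|^4d\mu\le3$. ∎

### 4.3 Unconstrained Networks with the Monge Gap.

Let $T^\star=\nabla\phi$ with $\ell^{-1}\mathrm I_d\preceq\nabla^2\phi\preceq\ell\,\mathrm I_d$, and let $\nu=T^\star\sharp\mu$. Consider the objective of Uscidda and Cuturi (2023), with fitting loss $W_2^2$ and unit weight:
$$\mathcal L(T)=W_2^2(T\sharp\mu,\nu)+\mathcal M_\mu(T).$$
The next statement combines standard arguments on the stability of OT maps (Li and Nochetto, 2021; Manole et al., 2024) and on ridge approximation (Pinkus, 1999).

**Proposition 4.4.** *(a) For every $T\in L^2(\mu)$,*
$$\ell^{-2}\|T-T^\star\|_\mu^2\le\mathcal L(T)\le2\ell\,\|T-T^\star\|_\mu^2.$$

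*(b) Let $m\ge1$ be an integer. Suppose $T$ minimizes $\mathcal L$, up to $\ell^3/m$, over GeLU networks with one hidden layer of width $(m+1)\binom{d+m}m$. Then $\|T-T^\star\|_\mu^2\le3\ell^5/m$.*

*Proof.* (a) Let $\Gamma(x,y)=2(\phi(x)+\phi^*(y)-x\cdot y)$. It lies between $\ell^{-1}|y-T^\star(x)|^2$ and $\ell|y-T^\star(x)|^2$. It differs from $|x-y|^2$ by a function of $x$ plus a function of $y$. Therefore
$$\int\Gamma(x,T(x))\,d\mu=\mathcal M_\mu(T)+\min_{\pi}\int\Gamma\,d\pi,$$
where $\pi$ ranges over couplings of $\mu$ and $T\sharp\mu$. The minimum lies between $0$ and $\ell\,W_2^2(T\sharp\mu,\nu)$. Together with $W_2(T\sharp\mu,\nu)\le\|T-T^\star\|_\mu$ and $\ell\ge1$, this gives both bounds.

(b) Since $T^\star$ is $\ell$-Lipschitz, its Hermite truncation at degree $m$ has squared error at most $\ell^2/(m+1)$. The space $\mathcal P_m$ has a basis of $\binom{d+m}m$ powers $z^m$, with $z$ affine. Let $\sigma$ be the GeLU function and choose $b$ with $\sigma^{(m)}(b)\ne0$. As $\sigma^{(m)}$ is bounded,
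$$h^{-m}\sum_{j=0}^m(-1)^{m-j}\binom mj\sigma(b+jhz)\longrightarrow\sigma^{(m)}(b)\,z^m\quad\text{in }L^2(\mu)\text{ as }h\to0.$$
So some network in the class has squared error at most $\ell^2/m$. Apply both bounds in (a). ∎

At fixed accuracy, this width is polynomial in $d$. Part (a) also shows that ICNNs fail to fit the target *measure*, and not only the map. Indeed $\mathcal M_\mu(\nabla f)=0$, so $W_2(\nabla f\sharp\mu,\nu)\ge\ell^{-1}\|\nabla f-T^\star\|_\mu$, and (10) applies when $T^\star$ is smooth.

## 5 Related works

**Lower bounds for ICNNs.** The closest work is that of Hertrich and Loho (2024), who bound the size of ReLU and maxout ICNNs from below by extension complexity. They obtain exponential bounds for exact representation of combinatorial support functions. For uniform $(1+\varepsilon)$-approximation of the matching function on $n$ vertices they obtain $2^{\Omega(\min(n,1/\varepsilon))}$, which does not grow with the dimension at fixed accuracy. Lemma 3.2 is a form of their observation for general activations. Gagneux et al. (2025) and Bakaev et al. (2025) prove separations for exact representation at given architecture or depth. Theorem 4.1 instead concerns gradients, on average and at constant accuracy, and holds for every smooth target.

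**Approximate lifts.** Fawzi (2018) used hypercontractivity to prove that polyhedral approximations of the set of $n\times n$ density matrices need lifts of size $e^{c\sqrt n}$, or $e^{cn^{1/3}}$ for approximation in Gaussian width. Song and Parrilo (2021) extended this to small semidefinite blocks. Testing a factorization with an almost positive functional is an established strategy (Chan et al., 2016; Kothari et al., 2017). To our knowledge, the generator (3) and Proposition 3.5 are new.

**Analytic tools.** Lemma 3.4 is a signed relative of Hamilton's gradient estimate for positive heat flows (1993). The function $\psi_s$ in its proof is inspired by the envelopes that Nacu and Peres (2005) use to simulate coins. Lemma 3.3(b) follows the conformal mapping approach of Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020).

## 6 Examples

### 6.1 Smooth Maps Far from Affine.

The hypotheses of Corollary 4.2 do not force $e(T)$ to be small. Let
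$$p(x)=d^{-1/2}\sum_{i<j<k}\epsilon_{ijk}x_ix_jx_k,$$
with independent random signs. For unit vectors $u,v,w$, the sum $\sum\epsilon_{ijk}u_iv_jw_k$ is $1$-subgaussian. A union bound over three $\frac16$-nets of the sphere shows that $\nabla^3p$ has operator norm at most $C$, with probability at least $1-e^{-d}$. Fix such signs.

Let $\chi$ be a fixed smooth function equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. For a small absolute constant $c_1$, the potential
$$\phi_d(x)=\tfrac12|x|^2+c_1\chi(|x|^2)\,p(x)$$
has a $1$-Lipschitz Hessian with spectrum in $[\frac12,2]$. The field $\nabla p$ is orthogonal to affine maps, and $\|\nabla p\|_\mu^2=3\binom d3d^{-3}\to\frac12$. The cutoff has a vanishing effect, because $|\nabla p(x)|\le C|x|^2$ and $\mu(|x|>2)\to0$. Hence $e(\nabla\phi_d)^2\to c_1^2/2$.

By §4.1 and §4.2, the smallest ICNN that halves the affine error on this map has $e^{\Theta(d)}$ neurons.

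### 6.2 Optimality in $\omega$.

Let $n$ be large and divide $d$. Split $x$ into blocks $x^{(j)}\in\mathbb R^n$, put $s=\sqrt{n/d}$, and apply $s\nabla\phi_n(\cdot/s)$ to each block. The resulting OT map is $(2,n^{-1/2})$-smooth, and its distance to affine maps is $e(\nabla\phi_n)$.

Applying Proposition 4.3 to each block approximates it to any fixed accuracy with $\log N=O(n+\log d)$. Theorem 4.1 gives $\log(Nd)\ge cn$ for halving the affine error. The threshold $\log(Nd)\asymp\omega^{-2}$ is therefore attained for these block sizes with $\log d\le n\le d$.

### 6.3 Projection onto Positive Semidefinite Matrices.

Identify $\mathbb R^d$ with symmetric $n\times n$ matrices under the Frobenius norm. For $x\sim\mu$, the spectral distribution of $X=\sqrt{n+1}\,x$ converges to the semicircle law on $[-2,2]$. For a scalar function $g$, let $T_g(x)=g(X)/\sqrt{n+1}$.

If $g\in C_c^\infty$, differentiating $g(X)=\int\hat g(\xi)e^{i\xi X}d\xi$ twice by Duhamel's formula shows that $T_g$ is $(C_g,C_g/\sqrt n)$-smooth. By (10), any ICNNs $f_n$ with $e^{o(n)}$ neurons satisfy
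$$\|\nabla f_n-T_g\|_\mu\ge e(T_g)-o(1).$$
By Wigner's theorem and approximation in $L^2$ of the semicircle law, this extends to every Lipschitz $g$.

Take $g(\lambda)=\lambda_+$. Then $T_g$ is the projection onto the positive semidefinite cone, an OT map. Write $X_+=\frac12X+\frac12|X|$, where $|X|=(X^2)^{1/2}$. The second term is even in $X$, and its mean is a multiple of the identity. Since the semicircle law has first absolute moment $8/(3\pi)$,
$$e(T_g)^2\to\frac14\Big(1-\frac{64}{9\pi^2}\Big),\qquad\mathrm{Var}(T_g\sharp\mu)=\frac14+e(T_g)^2.$$
Asymptotically, every ICNN with $e^{o(n)}$ neurons thus leaves a fraction at least $\frac{9\pi^2-64}{18\pi^2-64}\approx21.8\%$ of the variance unexplained.

**Conclusion.** From a Gaussian source, convexity by construction has an exponential price on every smooth OT map that is not nearly affine. Regularizing an unconstrained network with the Monge gap avoids it. These results concern approximation and population objectives; they do not address sample complexity or the convergence of training. The constants are not tuned for moderate dimensions, and we do not expect the exponent $1/8$ to be optimal. It remains open whether a similar obstruction holds for potentials built from large semidefinite blocks.

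## A Proofs

### A.1 On the Gradient of a Polynomial

We prove Lemma 3.3(a). Let $I=\|\nabla g\|_4^4$. Integration by parts gives
$$I=\int\big(g\,Hg\,|\nabla g|^2-2g\,\nabla g^\top\nabla^2g\,\nabla g\big)\,d\gamma.$$
Substitute $g\,Hg=\frac12H(g^2)+|\nabla g|^2$ and $2g\nabla^2g=\nabla^2(g^2)-2\nabla g\nabla g^\top$. After rearranging,
$$2I=\int\Big(\nabla g^\top\nabla^2(g^2)\nabla g-\tfrac12|\nabla g|^2H(g^2)\Big)d\gamma.$$
Since $g^2\in\mathcal P_{2M}$, Cauchy–Schwarz bounds the right side by $3M\|g\|_4^2\sqrt I$. ∎

### A.2 On Approximating $P_t$ by Polynomials

We prove Lemma 3.3(b). On the unit disc, let $\varphi(\zeta)=\tanh(\frac23\operatorname{artanh}\zeta)$. For $z=\tanh w$, one has $1-|z|^2=\cos(2\operatorname{Im}w)\,|1-z^2|$. Here $|\operatorname{Im}w|<\pi/6$, so every value of $\varphi$ satisfies the condition in (1).

For a polynomial $g$, expand
$$\sum_m\varphi(\zeta)^mJ_mg=\sum_j\zeta^jR_jg.$$
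Cauchy's formula and (1) give $\|R_jg\|_4\le\|g\|_4$. Since $\varphi(0)=0$ and $\varphi$ has real Taylor coefficients, $R_jg\in\mathcal P_j$. By density, each $R_j$ extends to a contraction from $L^4(\gamma)$ into $\mathcal P_j$.

Choose $\zeta\in(0,1)$ with $\varphi(\zeta)=e^{-t}$, so that $P_t=\sum_j\zeta^jR_j$. Then $\frac{1-\zeta}{1+\zeta}=\tanh(t/2)^{3/2}$, which gives $1-\zeta\ge t^{3/2}/6$. Take $M=\lceil36Lt^{-3/2}\rceil$ and $R=\sum_{j\le M}\zeta^jR_j$. Using $1/t\le e^L$ and $L\ge1$,
$$\|R-P_t\|_{L^4\to L^4}\le\frac{\zeta^{M}}{1-\zeta}\le6e^{3L/2}e^{-6L}\le e^{-2L}.\qquad∎$$
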